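# A short proof of a corrected convergence theorem for low-complexity distributed total least squares estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The IPI-D-TLS algorithm of Bertrand and Moonen solves a total least squares (TLS) problem over a connected sensor network with one inverse power iteration (IPI) per node and per step. Their main theorem asserts convergence when the step sizes are square-summable but not summable and the smallest local eigenvalues are uniformly positive and eventually uniformly separated from the others. We give a short, self-contained proof under these assumptions and one proviso, which the original proof uses implicitly: no node is trapped, i.e., asymptotically orthogonal to the local eigenvector that it should track. The proof consists of two scalar recursions. Some proviso is unavoidable, since we show that the theorem as printed is false, even if no iterate is ever exactly orthogonal to its target. Under the original assumptions alone, we prove that all nodes converge to the TLS solution if and only if the trapped nodes do.**

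***Index Terms*—Distributed estimation, total least squares, inverse power iteration, duality gap**

## I. Introduction

We study a noisy overdetermined system $\mathbf U\mathbf w\approx\mathbf d$ whose equations are divided among the nodes of a sensor network. Its total least squares (TLS) solution is determined by the eigenvector for the smallest eigenvalue of $[\mathbf U\,|\,\mathbf d]^T[\mathbf U\,|\,\mathbf d]$ [3]. This matrix is a sum of local terms, each known to only one node.

In [2], Bertrand and Moonen compute this eigenvector by a dual subgradient method, called D-TLS, which needs an eigenvalue decomposition at each node in each step. In [1], they replace the decomposition by one inverse power iteration (IPI), which gives the IPI-D-TLS algorithm. Different distributed TLS schemes were later proposed in [4].

The main result of [1] is its Theorem IV.1, which states that IPI-D-TLS converges under four assumptions on the step sizes and the local eigenvalues. We know of no proof other than the one given there. That proof first establishes eigenvector tracking by following a moving eigenbasis, and then treats the algorithm as a perturbation of D-TLS. The second part needs the duality and convergence theory of [2], a summability estimate for the tracking errors, a compactness argument on angles between update directions, and recurrence and invariance theorems for neighborhoods of the dual solution set.

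Our proof needs none of these tools. Its key observation is that the local matrices always add up to the global one. Consequently, the duality gap bounds the error of the local eigenvectors and is itself bounded by their disagreement across the links. Each step reduces the gap by the step size times this disagreement, up to a lower-order term. It is therefore enough that the tracking error tends to zero, at any rate.

The statement in [1] also needs a correction. An IPI can remain at a wrong eigenvector, and the four assumptions do not exclude this. We call a node *trapped* if its iterate becomes asymptotically orthogonal to its target. Under the four assumptions, we prove convergence when no node is trapped, which is the case that the proof in [1] tacitly treats. We also prove that convergence at the trapped nodes, if there are any, is necessary and sufficient for convergence everywhere. Our result thus covers every run for which the original assertion is true.

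Several ingredients come from earlier work. We retain from [1] the split into tracking and dual convergence, and the use of the constant sum to bound the local matrices. The lower bound in Lemma IV.1 is the rank-one case of the curvature lemma of Vu and Lei, who also derive a Davis–Kahan bound from it [5, Lemma 4.2 and Corollary 4.1]. Comparing the overlap with the size of the perturbations is the principle of the noisy power method of Hardt and Price [6], and logistic recursions for the overlap also occur in streaming eigenvector estimation [7]. Bounding an optimality gap by a squared gradient is Polyak's method [8], [9]. Everything we use is proved below.

Section II recalls the algorithm, and Section III states the theorem and discusses its hypotheses. The complete proof is in Section IV. Section V gives counterexamples to the uncorrected statement, and Section VI concludes.

## II. Problem Statement and the IPI-D-TLS Algorithm

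The network is a connected undirected graph with nodes $\mathcal K=\{1,\dots,K\}$ and links $\mathcal E$. The neighbors of node $k$ form the set $\mathcal N_k$. Node $k$ holds the $N\times N$ matrix $\mathbf R_k=[\mathbf U_k\,|\,\mathbf d_k]^T[\mathbf U_k\,|\,\mathbf d_k]$, where $N=P+1$ and $P\ge1$ is the number of unknowns.

Let $\lambda^*$ and $\rho$ be the smallest and largest eigenvalues of $\mathbf R=\sum_k\mathbf R_k$, and let $\mathbf x^*$ be a unit eigenvector for $\lambda^*$. As in [1], we assume throughout that $\lambda^*$ is simple and that $\mathbf e_N^T\mathbf x^*\ne0$, where $\mathbf e_N$ is the last coordinate vector. The TLS solution is $\mathbf w^*=\mathbf w(\mathbf x^*)$, where

$$\mathbf w(\mathbf x)=-\frac{[\mathbf I_P\,|\,\mathbf 0_P]\,\mathbf x}{\mathbf e_N^T\mathbf x}.\tag{1}$$

The algorithm, with step sizes $\mu_i>0$, is given in Table I. Our $\mathbf A_k^{(i)}$ is denoted by $\overline{\mathbf R}_k^{(i)}$ in [1], where (3) is implemented by rank-one updates of the inverse matrix.

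---

**TABLE I. The IPI-D-TLS algorithm of [1].**

Each node $k$ sets $\mathbf A_k^{(1)}=\mathbf R_k$ and chooses a unit vector $\mathbf x_k^{(0)}$. For $i=1,2,\dots$, it performs the following steps.

1) Compute
$$\mathbf x_k^{(i)}=\frac{(\mathbf A_k^{(i)})^{-1}\mathbf x_k^{(i-1)}}{\|(\mathbf A_k^{(i)})^{-1}\mathbf x_k^{(i-1)}\|}.\tag{2}$$

2) Send $\mathbf x_k^{(i)}$ to the neighbors and, with $\mathbf X_k^{(i)}=\mathbf x_k^{(i)}\mathbf x_k^{(i)T}$, update
$$\mathbf A_k^{(i+1)}=\mathbf A_k^{(i)}+\mu_i\sum_{q\in\mathcal N_k}\big(\mathbf X_k^{(i)}-\mathbf X_q^{(i)}\big).\tag{3}$$

3) Output $\mathbf w_k^{(i)}=\mathbf w(\mathbf x_k^{(i)})$ whenever it is defined.

---

Let $\lambda_{k,1}^{(i)}\ge\dots\ge\lambda_{k,N}^{(i)}$ be the eigenvalues of $\mathbf A_k^{(i)}$, with orthonormal eigenvectors $\mathbf b_{k,j}^{(i)}$. We write $\mathbf B_k^{(i)}=\mathbf b_{k,N}^{(i)}\mathbf b_{k,N}^{(i)T}$ and $\mathbf X^*=\mathbf x^*\mathbf x^{*T}$. Working with these projectors removes all sign ambiguities. For matrices, $\langle\mathbf Y,\mathbf Z\rangle=\operatorname{tr}(\mathbf Y^T\mathbf Z)$, and $\|\cdot\|_F$ is the corresponding norm.

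## III. Convergence Properties of the IPI-D-TLS Algorithm

The assumptions of [1] are the following.

**Assumption 1:** $\sum_i\mu_i=\infty$.

**Assumption 2:** $\sum_i\mu_i^2<\infty$.

**Assumption 3:** There exist $\kappa>0$ and $L\in\mathbb N$ such that $\lambda_{k,N-1}^{(i)}-\lambda_{k,N}^{(i)}>\kappa$ for all $k$ and all $i>L$.

**Assumption 4:** There exists $\xi>0$ such that $\lambda_{k,N}^{(i)}>\xi$ for all $k$ and $i$.

Define the *overlap*

$$c_k^{(i)}=\big|\mathbf b_{k,N}^{(i)T}\mathbf x_k^{(i-1)}\big|=\big\|\mathbf B_k^{(i)}\mathbf x_k^{(i-1)}\big\|.\tag{4}$$

Node $k$ is *trapped* if $c_k^{(i)}\to0$ as $i\to\infty$.

**Theorem III.1.** *Suppose that Assumptions 1–4 hold.*

*(a) If no node is trapped, then*

$$\lim_{i\to\infty}\mathbf w_k^{(i)}=\mathbf w^*\qquad\text{for all }k\in\mathcal K.\tag{5}$$

*(b) In general, (5) holds if and only if $\mathbf w_k^{(i)}\to\mathbf w^*$ at every trapped node $k$.*

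We comment on the hypotheses before giving the proof.

### A. Assumptions 1 to 4

Assumption 2 is used only through $\mu_i\to0$, and Assumption 4 only through the positive definiteness of the $\mathbf A_k^{(i)}$. The theorem therefore also holds for step sizes such as $\mu_i=\mu/\sqrt i$, provided that Assumptions 3 and 4 hold.

### B. Trapped nodes

Theorem IV.1 of [1] asserts (5) without mentioning trapped nodes, and Section V shows that this assertion is false. The missing hypothesis enters the proof in [1] at two points. Equation (28) there divides by the overlap. The passage from (39) to (40) then treats as bounded a rescaled iterate whose norm is $1/|\mathbf b_{k,N}^{(i)T}\mathbf x_k^{(i)}|$. At a trapped node, this quantity is unbounded.

We do not assume tracking, but derive it from a condition at a single iteration. By Theorem IV.2 below, under Assumptions 2–4, node $k$ is not trapped if and only if some $n>L$ satisfies

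$$c_k^{(n)}>\frac{6\rho\,|\mathcal N_k|}{\kappa^2}\,\sup_{i\ge n}\mu_i.\tag{6}$$

The right-hand side tends to zero as $n\to\infty$. If $L=0$, taking $n=1$ gives a sufficient condition on the initial vector, which is the analogue of the usual starting condition for the power method.

## IV. Convergence Proof

Throughout this section, Assumptions 2–4 hold and $i>L$.

### A. Preliminaries

When (3) is summed over $k$, the two contributions of each link cancel. Hence

$$\sum_{k}\mathbf A_k^{(i)}=\mathbf R.\tag{7}$$

All summands are positive definite, so their eigenvalues lie in $(0,\rho]$. In particular, $\kappa<\rho$.

**Lemma IV.1.** *For every unit vector $\mathbf v$, with $\mathbf V=\mathbf v\mathbf v^T$,*

$$\frac\kappa2\|\mathbf V-\mathbf B_k^{(i)}\|_F^2\le\langle\mathbf A_k^{(i)},\mathbf V-\mathbf B_k^{(i)}\rangle\le\frac\rho2\|\mathbf V-\mathbf B_k^{(i)}\|_F^2.\tag{8}$$

*Moreover,*

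$$\|\mathbf B_k^{(i+1)}-\mathbf B_k^{(i)}\|_F\le\delta_k^{(i)}:=\sqrt2\,|\mathcal N_k|\,\mu_i/\kappa.\tag{9}$$

*Proof:* We omit $k$ and $i$, and mark iteration $i+1$ by a prime. We have

$$\langle\mathbf A,\mathbf V-\mathbf B\rangle=\sum_{j<N}(\lambda_j-\lambda_N)(\mathbf b_j^T\mathbf v)^2,\qquad \tfrac12\|\mathbf V-\mathbf B\|_F^2=\sum_{j<N}(\mathbf b_j^T\mathbf v)^2.$$

Since $\kappa\le\lambda_j-\lambda_N\le\rho$ for $j<N$, this gives (8). Adding the lower bounds in (8) for two consecutive iterations yields

$$\kappa\|\mathbf B'-\mathbf B\|_F^2\le\langle\mathbf A-\mathbf A',\mathbf B'-\mathbf B\rangle\le\|\mathbf A-\mathbf A'\|_F\,\|\mathbf B'-\mathbf B\|_F.$$

Each difference in (3) has norm at most $\sqrt2$, and (9) follows. ∎

### B. Eigenvector tracking

**Theorem IV.2.** *Node $k$ is not trapped if and only if (6) holds for some $n>L$. In that case, $c_k^{(i)}\to1$ and $\|\mathbf X_k^{(i)}-\mathbf B_k^{(i)}\|_F\to0$.*

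*Proof:* If the node is not trapped, then $\limsup_i c_k^{(i)}>0$, so (6) holds for some $n$ because $\mu_i\to0$. Now assume (6) and omit the index $k$. Put

$$\gamma=\kappa/\rho\in(0,1),\qquad\varphi(c)=c+\gamma c(1-c).$$

The function $\varphi$ is increasing on $[0,1]$.

The IPI (2) is unchanged if the inverse is replaced by $\mathbf S=\lambda_N^{(i)}(\mathbf A^{(i)})^{-1}$. This matrix has eigenvalue $1$ on the range of $\mathbf B^{(i)}$, and its other eigenvalues satisfy

$$0<\lambda_N^{(i)}/\lambda_j^{(i)}\le1-\kappa/\lambda_j^{(i)}\le1-\gamma.$$

Thus $\mathbf B^{(i)}\mathbf S=\mathbf B^{(i)}$, and $\mathbf S-\gamma\mathbf B^{(i)}$ has spectral norm $1-\gamma$. It follows that

$$\|\mathbf B^{(i)}\mathbf x^{(i)}\|=\frac{c^{(i)}}{\|\mathbf S\mathbf x^{(i-1)}\|}\ge\frac{c^{(i)}}{1-\gamma+\gamma c^{(i)}}\ge\varphi(c^{(i)}),\tag{10}$$

where the last step uses $1/(1-t)\ge1+t$ for $0\le t<1$. With (9), we obtain the first recursion:

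$$c^{(i+1)}\ge\varphi(c^{(i)})-\delta^{(i)}.\tag{11}$$

Let $a=c^{(n)}/2\in(0,\frac12]$. For $i\ge n$, (6) gives $\delta^{(i)}\le\gamma a/2\le\varphi(a)-a$. Induction in (11) then shows that $c^{(i)}\ge a$ for all $i\ge n$, so $\ell=\liminf_i c^{(i)}$ is positive. Taking lower limits in (11) gives $\ell\ge\ell+\gamma\ell(1-\ell)$, and hence $\ell=1$. Finally, (10) implies

$$\|\mathbf X^{(i)}-\mathbf B^{(i)}\|_F^2=2-2\|\mathbf B^{(i)}\mathbf x^{(i)}\|^2\to0.\qquad∎$$

### C. Convergence of the duality gap

Define the duality gap and the disagreement by

$$g_i=\lambda^*-\sum_k\langle\mathbf A_k^{(i)},\mathbf B_k^{(i)}\rangle,\qquad D_i=\sum_{\{k,q\}\in\mathcal E}\|\mathbf B_k^{(i)}-\mathbf B_q^{(i)}\|_F^2.$$

No duality theory is needed to work with these quantities.

**Theorem IV.3.** *If Assumption 1 also holds and no node is trapped, then $g_i\to0$ and $\mathbf B_k^{(i)}\to\mathbf X^*$ for all $k$.*

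*Proof:* We again omit $i$ on matrices and mark iteration $i+1$ by a prime. Since $\lambda^*=\langle\mathbf R,\mathbf X^*\rangle$, (7) and (8) give

$$g_i=\sum_k\langle\mathbf A_k,\mathbf X^*-\mathbf B_k\rangle\ge\frac\kappa2\sum_k\|\mathbf X^*-\mathbf B_k\|_F^2.\tag{12}$$

It therefore suffices to prove that $\limsup_i g_i\le0$.

Every node is joined to node 1 by a path with fewer than $K$ links, so $\|\mathbf B_1-\mathbf B_k\|_F^2\le KD_i$ by the Cauchy–Schwarz inequality. Since $\lambda^*\le\langle\mathbf R,\mathbf B_1\rangle$, (7) and (8) also give

$$g_i\le\sum_k\langle\mathbf A_k,\mathbf B_1-\mathbf B_k\rangle\le\frac\rho2\sum_k\|\mathbf B_1-\mathbf B_k\|_F^2\le\frac{\rho K^2}{2}D_i.\tag{13}$$

Next, $\langle\mathbf A_k,\mathbf B_k\rangle\le\langle\mathbf A_k,\mathbf B_k'\rangle$ by (8). Substituting (3) and grouping the terms by link, we find

$$g_i-g_{i+1}\ge\sum_k\langle\mathbf A_k'-\mathbf A_k,\mathbf B_k'\rangle=\mu_i\sum_{\{k,q\}\in\mathcal E}\langle\mathbf X_k-\mathbf X_q,\mathbf B_k'-\mathbf B_q'\rangle.\tag{14}$$

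All projectors have norm one, and both $\mathbf X_k-\mathbf B_k$ and $\mathbf B_k'-\mathbf B_k$ tend to zero, by Theorem IV.2 and (9). The last sum in (14) is therefore $D_i-\eta_i$ with $\eta_i\to0$. With $\alpha=2/(\rho K^2)$, (13) and (14) give the second recursion:

$$g_{i+1}\le(1-\alpha\mu_i)g_i+\mu_i\eta_i.\tag{15}$$

Fix $\epsilon>0$, and choose $n>L$ such that $\alpha\mu_i\le1$ and $\eta_i\le\alpha\epsilon$ for all $i\ge n$. For these $i$, (15) gives $g_{i+1}-\epsilon\le(1-\alpha\mu_i)(g_i-\epsilon)$. Hence

$$g_{m+1}-\epsilon\le|g_n-\epsilon|\exp\Big(-\alpha\sum_{i=n}^m\mu_i\Big).$$

The right-hand side tends to zero as $m\to\infty$ by Assumption 1. Thus $\limsup_i g_i\le\epsilon$ for every $\epsilon>0$. ∎

### D. Proof of the main convergence theorem

*Proof of Theorem III.1:* (a) Theorems IV.2 and IV.3 give $\mathbf X_k^{(i)}\to\mathbf X^*$. Since $\mathbf e_N^T\mathbf X^*\mathbf e_N>0$, the estimates are defined for all large $i$, and

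$$\mathbf w_k^{(i)}=-\frac{[\mathbf I_P\,|\,\mathbf 0_P]\,\mathbf X_k^{(i)}\mathbf e_N}{\mathbf e_N^T\mathbf X_k^{(i)}\mathbf e_N}\longrightarrow\mathbf w^*.$$

(b) Necessity is trivial. For sufficiency, by (a) we may assume that some node is trapped, and we label it node 1. At each trapped node, $\mathbf w_k^{(i)}\to\mathbf w^*$ implies $\mathbf X_k^{(i)}\to\mathbf X^*$, since $\mathbf X_k^{(i)}$ is the projector onto the span of $[\mathbf w_k^{(i)T},-1]^T$.

Repeat Subsection IV-C with $\mathbf B_k^{(i)}$ replaced by $\mathbf X^*$ at the trapped nodes. There, every use of (8) has $\mathbf V=\mathbf X^*$ and reads $0\le0\le0$. The differences $\mathbf X_k-\mathbf B_k$ and $\mathbf B_k'-\mathbf B_k$ still tend to zero at all nodes. So (12)–(15) remain valid, and we conclude as in (a). ∎

**Remark I:** The proof uses (2) only through the bound $\|\mathbf B^{(i)}\mathbf x^{(i)}\|\ge\varphi(c^{(i)})$. Since $\varphi(c)\ge c$, this bound survives additional IPIs, and it is trivial if $\mathbf x^{(i)}$ is the exact eigenvector. Theorem III.1 therefore holds for any positive number of IPIs per step, an extension suggested without proof in [1]. Suppose further that each node computes the exact eigenvector at infinitely many iterations, however sparse. Then $c_k^{(i+1)}\ge1-\delta_k^{(i)}$ at all sufficiently late such iterations, so no node is trapped. For this variant, Assumptions 1–4 alone imply (5).

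## V. Counterexamples

The results of this section are not used in the convergence proof. Both examples have two linked nodes, $N=2$, and $\mu_i=1/(100(i+1))$. Every positive definite matrix can occur as an $\mathbf R_k$, so it suffices to specify these matrices.

First take

$$\mathbf R_1=\mathbf R_2=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad\mathbf x_1^{(0)}=\mathbf x_2^{(0)}=\frac1{\sqrt2}\begin{bmatrix}1\\1\end{bmatrix}.$$

The updates (2) and (3) change nothing, and the local eigenvalues remain $3$ and $1$. Assumptions 1–4 hold, but $\mathbf w_k^{(i)}=-1$ for all $i$, whereas $\mathbf w^*=1$.

In this example the overlaps are exactly zero. Excluding that case does not repair the theorem, as the next result shows. Its proof is in the Appendix.

**Theorem V.1.** *There is a run of IPI-D-TLS that satisfies Assumptions 1–4 and has $c_k^{(i)}>0$ for all $k$ and $i$, for which $\mathbf w^*=0$ and $\mathbf w_k^{(i)}\to-\infty$ at both nodes.*

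## VI. Conclusions

Under the four assumptions of [1], IPI-D-TLS converges to the network-wide TLS solution whenever no node is trapped. The proof reduces to the recursion (11) for the overlap and the recursion (15) for the duality gap. The proviso can be neither dropped nor replaced by nonzero overlaps, and Theorem III.1(b) shows that any failure of convergence must be visible at a trapped node. We have not determined whether such failures have probability zero under random initialization.

## Appendix

### Proof of Theorem V.1

We run the algorithm backwards and pass to a limit, as in standard constructions of stable manifolds. Let $\epsilon=1/100$, so that $\mu_i=\epsilon/(i+1)$. We seek a run in which $\mathbf x_1^{(i)}$ and $\mathbf x_2^{(i)}$ are the normalizations of $[1,u_i]^T$ and $[1,v_i]^T$, and

$$\mathbf A_1^{(i)}=\begin{bmatrix}9-s_i&t_i\\t_i&1+s_i\end{bmatrix},\qquad\mathbf A_2^{(i)}=\begin{bmatrix}1+s_i&-t_i\\-t_i&4-s_i\end{bmatrix}.$$

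Then $\mathbf R=\operatorname{diag}(10,5)$ and $\mathbf w^*=0$. Put

$$h_i=\frac{\mu_i(v_i-u_i)}{(1+u_i^2)(1+v_i^2)}.$$

The updates (3) and (2) hold if

$$t_i=t_{i+1}+h_i(1-u_iv_i),\qquad s_i=s_{i+1}+h_i(u_i+v_i),\tag{16}$$

$$u_{i-1}=\frac{t_i+(1+s_i)u_i}{9-s_i+t_iu_i},\qquad v_{i-1}=\frac{(4-s_i)v_i-t_i}{1+s_i-t_iv_i},\tag{17}$$

with positive denominators. These equations determine $(u_{i-1},v_{i-1},s_i,t_i)$ from $(u_i,v_i,s_{i+1},t_{i+1})$.

Consider the conditions

$$0<v_i\le\epsilon,\qquad0\le6u_i\le t_{i+1}\le\mu_iv_i,\qquad0\le s_{i+1}\le t_{i+1}.\tag{$C_i$}$$

They imply $u_i\le v_i/600$, and hence

$$0.9\,\mu_iv_i\le h_i(1-u_iv_i)\le\mu_iv_i,\qquad0\le h_i(u_i+v_i)\le h_i(1-u_iv_i).$$

By (16), we get $t_i>0$, $0\le s_i\le t_i$, and $1.9\,t_{i+1}\le t_i\le2\mu_iv_i$. In particular, $u_i<t_i/11$ and $t_i\le2\epsilon v_i\le2\epsilon^2$.

The first fraction in (17) thus has its numerator in $[t_i,1.1t_i]$ and its denominator in $[8,10]$. The second has its numerator in $[3.9v_i,4v_i]$ and its denominator in $[0.9,1.1]$. Therefore

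$$u_i<t_i/10\le u_{i-1}\le t_i/6,\qquad3v_i\le v_{i-1}\le5v_i.\tag{18}$$

Also $t_i\le2\mu_iv_i\le\mu_{i-1}v_{i-1}$. So $(C_i)$ implies $(C_{i-1})$ as long as $v_{i-1}\le\epsilon$.

Fix $n\ge1$, and start the backward recursion from $u_n=s_{n+1}=t_{n+1}=0$ and $v_n=\eta>0$. By (18), all of $v_n,\dots,v_0$ are below $\epsilon$ if $\eta<5^{-n}\epsilon$. While they are at most $\epsilon$, they depend continuously on $\eta$. Increase $\eta$ until one of them first reaches $\epsilon$. By (18), this one is $v_0$. The resulting finite trajectory satisfies $(C_i)$ and

$$5^{-i}\epsilon\le v_i\le3^{-i}\epsilon\tag{19}$$

for $0\le i\le n$. For each $i$, these conditions define a compact set. A diagonal subsequence as $n\to\infty$ therefore converges to an infinite trajectory that satisfies $(C_i)$ and (19) for all $i\ge0$, and (16)–(18) for all $i\ge1$.

Take $\mathbf R_k=\mathbf A_k^{(1)}$. Assumptions 1 and 2 hold by the choice of $\mu_i$, and Assumptions 3 and 4 hold because $0\le s_i\le t_i\le2\epsilon^2$. By (18), $\mathbf x_k^{(i)}\ne\mathbf x_k^{(i-1)}$, so $\mathbf x_k^{(i-1)}$ is not an eigenvector of $\mathbf A_k^{(i)}$. In dimension two, this implies $c_k^{(i)}>0$. Finally, $u_i$ and $v_i$ are positive and tend to zero, so $\mathbf w_1^{(i)}=-1/u_i$ and $\mathbf w_2^{(i)}=-1/v_i$ tend to $-\infty$. ∎

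## References

[1] A. Bertrand and M. Moonen, "Low-complexity distributed total least squares estimation in ad hoc sensor networks," *IEEE Trans. Signal Processing*, vol. 60, 2012.

[2] A. Bertrand and M. Moonen, "Consensus-based distributed total least squares estimation in ad hoc wireless sensor networks," *IEEE Trans. Signal Processing*, vol. 59, no. 5, pp. 2320–2330, 2011.

[3] I. Markovsky and S. Van Huffel, "Overview of total least-squares methods," *Signal Processing*, vol. 87, no. 10, pp. 2283–2302, 2007.

[4] R. López-Valcarce, S. Silva Pereira, and A. Pagès-Zamora, "Distributed total least squares estimation over networks," in *Proc. IEEE ICASSP*, 2014, pp. 7580–7584.

[5] V. Q. Vu and J. Lei, "Minimax sparse principal subspace estimation in high dimensions," *Annals of Statistics*, vol. 41, no. 6, pp. 2905–2947, 2013.

[6] M. Hardt and E. Price, "The noisy power method: A meta algorithm with applications," in *Advances in Neural Information Processing Systems*, 2014, arXiv:1311.2495.

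[7] A. Saad-Falcon, B. Ancelin, and J. Romberg, "Global convergence of adaptive sensing for principal eigenvector estimation," arXiv:2505.10882, 2025.

[8] B. T. Polyak, "Gradient methods for the minimisation of functionals," *USSR Computational Mathematics and Mathematical Physics*, vol. 3, no. 4, pp. 864–878, 1963.

[9] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition," in *Proc. ECML PKDD*, 2016, arXiv:1608.04636.
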